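\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bl}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Maximum Nondecreasing Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum nondecreasing (ND) rank of a $p\times p$ matrix whose rows and columns are ordered by a collider was shown by McCormack to lie between $2(p-1)$ and $p^2$. In this article it is shown to equal $p^2-1$ for every $p\geq 120$. More generally, the maximum ND rank of an order-$k$ tensor over colliders of size $p$ is $p^k-1$ for all but finitely many pairs $(p,k)$ with $p\geq3$ and $k\geq2$. For $p_1\times p_2$ matrices the value $p_1p_2-1$ is obtained for all trees directed toward a root whose degree exceeds an explicit logarithmic bound. These results determine the typical ND ranks of such matrices. They also give the exact amount of shared randomness needed to produce every local correlation in a Bell scenario with sufficiently many settings.
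\end{abstract}

\section{Introduction}
A nondecreasing (ND) factorization expresses a tensor as a sum of rank-one terms whose factors are nonnegative and monotone with respect to given partial orders. The least possible number of terms is the ND rank, introduced by McCormack \cite{McCormack}. Its largest finite value, the maximum ND rank, is the number of components at which the ND model stops growing.

For matrices the maximum is known when one of the two order cones is simplicial \cite[Thm 6]{McCormack}. The basic non-simplicial example is the collider $\mc K_p$, in which $p-1$ incomparable elements lie below one further element. Write $R(p,k)$ for the maximum ND rank when each of $k$ modes is ordered by $\mc K_p$. Theorem 7 and Lemma 7 of \cite{McCormack} give $2(p-1)\leq R(p,2)\leq p^2$ and $R(3,2)=4$, and the general problem is left open there.

The number $R(p,k)$ has also been studied under a different name. As explained in Section \ref{sec:app}, it is the classical Carath\'eodory number of Donohue and Wolfe \cite{DW} for $k$ parties with $p-1$ binary measurements each. Appendix B of \cite{DW} gives the upper bound $p^k-1$, as well as a lower bound from perfectly correlated distributions. For $k=2$ these distributions form a face of dimension $\binom p2+1$. Thus the best previous bounds of which we are aware are
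\[
\binom p2+1\;\leq\; R(p,2)\;\leq\;\min(2^{p-1},\,p^2-1),
\]
which differ asymptotically by a factor of two.

The present work closes this gap. We prove that
\begin{align}
\label{eq:main}
R(p,k)=p^k-1
\end{align}
for every $k\geq2$ when $p=9$ or $p\geq120$ (Theorems \ref{thm:matrix} and \ref{thm:tensor}), and for every $p\geq3$ when $k$ is large enough (Theorem \ref{thm:largek}). Hence \eqref{eq:main} has only finitely many exceptions with $p\geq 3$ and $k\geq 2$. Some exceptions do occur, since $2^{p-1}<p^2-1$ for $3\leq p\leq6$. For matrices we go beyond colliders. The maximum is $p_1p_2-1$ whenever both Hasse diagrams are trees directed toward a root of degree at least $22\log_2\max(p_1,p_2)+160$, and the logarithmic order of this condition is necessary.

Our lower bounds come from faces that contain only finitely many rank-one rays. This principle underlies the bounds in \cite{McCormack,DW}, and is used for other mixture models in \cite{Montufar,CWC}. The contribution here is a construction of \emph{facets} with this property. It starts from the Hadamard matrix of order eight, whose Bell inequality was found to be a facet of the polytope of correlators by Goyeneche et al.\ \cite{Goyeneche}. Inequalities from truncated Hadamard matrices are considered in \cite{Michalski}. We also borrow the idea of lifting an inequality one variable at a time \cite{Padberg}, Gilbert's greedy construction of codes \cite{Gilbert}, and the idea of cancelling forbidden terms by adding valid inequalities, as in triangular elimination \cite{AIIS}.

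Section \ref{sec:prelim} turns the problem into one about nonnegative functions of binary variables. Section \ref{sec:hamming} studies two small facets and derives a lower bound valid for every $p$. Section \ref{sec:switch} assembles large facets from small ones. Matrices are treated in Section \ref{sec:matrix} and tensors in Section \ref{sec:tensor}. Two applications are given in Section \ref{sec:app}.

\section{Notation}
We follow \cite{McCormack}. The order cone $\mc C(\mc P)$ consists of the nonnegative, nondecreasing functions on a finite poset $\mc P$. The poset $\mc P_j$ of mode $j$ has $p_j$ elements. The ND rank of $\bl T$ is the least $r$ such that $\bl T=\sum_{i=1}^r\otimes_{j=1}^k\bl v^{(ij)}$ with $\bl v^{(ij)}\in\mc C(\mc P_j)$, and $\mc N_{<\infty}$ is the cone of tensors of finite ND rank. We write $[n]=\{1,\ldots,n\}$, $\bl e_i$ for a standard basis vector, $\one$ for the all-ones vector, $\delta_{ij}$ for the Kronecker delta, and $d(\cdot,\cdot)$ for Hamming distance. A set of points \textbf{spans} a group of variables if no nonzero affine function of those variables vanishes on it. A Cartesian product of spanning sets spans the union of the corresponding groups.

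\section{Preliminaries on Faces of the Finite-Rank Cone}
\label{sec:prelim}
The upper bound is the argument of \cite[App B]{DW}, which applies to any posets.

\begin{lemma}
\label{lem:upper}
If $\prod_jp_j\geq2$, the maximum ND rank is at most $\prod_jp_j-1$.
\end{lemma}
\begin{proof}
The tensors $\otimes_j\bl v^{(j)}$, where each $\bl v^{(j)}\in\mc C(\mc P_j)$ has entries summing to one, form a compact connected subset of an affine space of dimension $n=\prod_jp_j-1$. By the Fenchel--Bunt theorem \cite{Fenchel,Bunt}, every point in the convex hull of a connected subset of $\mb R^n$ is a convex combination of at most $n$ points of that subset.
\end{proof}

An \textbf{in-tree} is a poset with a maximum $\hat1$ in which every other element $u$ is covered by exactly one element $u^+$. Its \textbf{root degree} is the number of elements covered by $\hat1$. Colliders and umbrella orders are in-trees. An order cone is generated by the indicators of non-empty upsets. For an in-tree, the invertible linear map
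\[
\bl f\mapsto\big(f_{\hat1},\,(f_{u^+}-f_u)_{u\neq\hat1}\big)
\]
sends the indicator of a non-empty upset to $(1,\x)$, where $\x$ indicates the maximal elements of its complement. We may therefore identify $\mc C(\mc P)$ with $\mathrm{cone}\{(1,\x):\x\in X(\mc P)\}$, where $X(\mc P)\subseteq\{0,1\}^{p-1}$ is the set of indicators of antichains of $\mc P\setminus\{\hat1\}$, including the empty one. In particular, $X(\mc K_p)$ is the whole cube.

In these coordinates the linear functionals on tensors are the \textbf{multi-affine} functions $F(\x^{(1)},\ldots,\x^{(k)})$, which are affine in each mode separately. For $k=2$ we call them bi-affine. An affine change of a single variable preserves this class, so any variable may be given the values $\pm1$ in place of $0,1$.

\begin{definition}
Let $F\neq0$ be multi-affine and nonnegative on $\times_jX(\mc P_j)$, with non-empty zero set $Z(F)$ there. The function $F$ is \textbf{separated} if no two points of $Z(F)$ differ in exactly one mode. Its \textbf{defect} is the dimension of the space of multi-affine functions vanishing on $Z(F)$. It is \textbf{rigid} if its defect is one.
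\end{definition}

Rigid functions correspond to facets of $\mc N_{<\infty}$. The zeros of a nonnegative affine function on a cube form a subcube. Consequently, on a product of cubes, $F$ is separated as soon as no two of its zeros differ in exactly one variable.

\begin{lemma}
\label{lem:lower}
If there is a separated function of defect $c$, the maximum ND rank is at least $\prod_jp_j-c$. If there is a separated rigid function, the maximum ND rank equals $\prod_jp_j-1$.
\end{lemma}
\begin{proof}
The tensors $\otimes_j(1,\x^{(j)})$ coming from the points of $Z(F)$ generate a cone of dimension $r=\prod_jp_j-c$. Choose $\bl T$ in this cone outside the finitely many subspaces spanned by fewer than $r$ generators. The functional $F$ vanishes on $\bl T$, and so on every term of an ND factorization of $\bl T$. Write the $j$th factor of a nonzero term as a combination, with positive coefficients, of the vectors $(1,\x)$ with $\x$ in some set $S_j\subseteq X(\mc P_j)$. Then $\times_jS_j\subseteq Z(F)$, and separation forces every $S_j$ to be a singleton. Each term is thus a multiple of a generator, so there are at least $r$ terms. The second statement now follows from Lemma \ref{lem:upper}.
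\end{proof}

Two consequences of rigidity will be used repeatedly. A version of the first appears in \cite[Sec 2.2]{Generation}.

\begin{lemma}
\label{lem:rigid}
Let $F$ be a rigid bi-affine function on a product of two cubes. Assume that it has a nonzero bilinear part and involves at least two variables of each mode.
\begin{enumerate}
\item[(a)] The zeros of $F$ at which a given variable takes a given value span the variables of the other mode.
\item[(b)] Let $F'$ be a nonnegative bi-affine function of new variables, whose zero set spans each of its two modes. Every bi-affine function vanishing on $Z(F)\times Z(F')$ has the form $\nu F+G'$, where $G'$ involves only the new variables and vanishes on $Z(F')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that a nonzero affine function $\ell$ of the other mode vanishes at all zeros with $z=\varepsilon$. The product of $\ell$ and the indicator of $z=\varepsilon$ is bi-affine and vanishes on $Z(F)$. It is not a multiple of $F$, as it involves only one variable from the mode of $z$. This contradicts rigidity.

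(b) Let $G$ vanish on the product. Fixing the new variables at a point of $Z(F')$ turns $G$ into a multiple $\nu F$. Comparing bilinear parts shows that $\nu$ does not depend on the point. In $G-\nu F$, the coefficient of an old variable is then an affine function of the other mode that vanishes on a spanning set. It is therefore zero.
\end{proof}

\section{Two Facets from the Hamming Code}
\label{sec:hamming}
Let $J$ be either $\mb F_2^3\setminus\{0\}$ or $\mb F_2^3$, and put $\bs\chi_a=((-1)^{a\cdot j})_{j\in J}$ for $a\in\mb F_2^3$. For $\x\in\{\pm1\}^{\mb F_2^3}$ and $\y\in\{\pm1\}^J$ define
\[
g_{|J|}(\x,\y)=\frac14\Big(2|J|+4-\sum_ax_a\langle\bs\chi_a,\y\rangle\Big),\qquad \xi(\y)_a=\mathrm{sign}\langle\bs\chi_a,\y\rangle .
\]
For $|J|=7$ the sixteen vectors $\pm\bs\chi_a$ form the Hamming code $\Gamma$. It is a group under coordinatewise multiplication with weight enumerator $1+7t^3+7t^4+t^7$, and the balls of radius one about its elements partition $\{\pm1\}^7$. Let $h$ be the indicator function of $\Gamma$.

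\begin{lemma}
\label{lem:hamming}
The functions $g_7$ and $g_8$ are nonnegative, separated and rigid. For $|J|=7$ the map $\xi$ is injective on the whole cube, and $g_7(\x,\y)\geq h(\y)$ with equality if and only if $\x=\xi(\y)$.
\end{lemma}
\begin{proof}
For $\sigma=\pm1$ and $a,i\in\mb F_2^3$ consider the vector
\begin{align}
\label{eq:y}
y_j=\sigma(-1)^{a\cdot j}(1-2\delta_{ij}),\qquad j\in J.
\end{align}
If $|J|=7$ this lists the cube without repetition, with $i=0$ giving $\Gamma$. If $|J|=8$ it lists the vectors with an odd number of negative entries. For $i\in J$,
\[
\langle\bs\chi_b,\y\rangle=\sigma\big(8\delta_{ab}-(8-|J|)-2(-1)^{(a+b)\cdot i}\big).
\]
These eight numbers are nonzero and their absolute values sum to $2|J|+4$. For $|J|=7$ and $i=0$ the inner products are $\sigma(8\delta_{ab}-1)$, with absolute sum $14$. For $|J|=8$ and $\y$ not of the form \eqref{eq:y}, they are multiples of four whose squares sum to $64$, so their absolute sum is at most $16$. This proves the inequalities. It also shows that the zeros are the points $(\xi(\y),\y)$ with $\y$ as in \eqref{eq:y} and $i\in J$.

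For every vector \eqref{eq:y}, the entries of $\x=\xi(\y)$ are $x_b=\sigma(2\delta_{ab}-(-1)^{(a+b)\cdot i})$. In the linear coordinates $\hat x_u=\frac12\sum_b(-1)^{b\cdot u}x_b$ this reads
\[
\hat x_u=\sigma(-1)^{a\cdot u}(1-4\delta_{iu}).
\]
These values determine $i$, $\sigma$ and $a$, which proves injectivity and separation.

To prove rigidity, let a bi-affine $G$ vanish at all zeros. After subtracting a multiple of $g_{|J|}$ we may write $G=\sum_u\alpha_u\hat x_u+\sum_j\beta_jy_j+\sum_{u,j}C_{uj}\hat x_uy_j$. Varying $\sigma$ separates the linear and bilinear parts, and varying $a$ separates the characters $(-1)^{a\cdot w}$. The linear part gives $\alpha_u(1-4\delta_{iu})+\beta_u(1-2\delta_{iu})=0$ for all $i\in J$, where $\beta_0=0$ if $0\notin J$. Hence all $\alpha_u$ and $\beta_u$ vanish. For the bilinear part fix $w$, and put $z_j=C_{j+w,j}$ and $S=\sum_{j\in J}z_j$. Then
\[
\sum_{j\in J}z_j(1-4\delta_{i,j+w})(1-2\delta_{ij})=0,\qquad i\in J.
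\]
If $w=0$ this says $z_i=-S/2$. If $w\neq0$ it says $2z_i+4z_{i+w}=S$, with $z_0=0$ if $0\notin J$. In that case $z_i=S/6$, except that $z_w=S/2$ if $0\notin J$. Summing over $i$ gives $S=-|J|S/2$, $S=4S/3$ or $S=3S/2$. Thus $S=0$ and every $z_i$ is zero.
\end{proof}

This already yields a lower bound of $p^2-O(p)$, which exceeds $\binom p2+1$ for every $p\geq9$.

\begin{theorem}
\label{thm:allp}
Let $p\geq3$ and write $p-1=8q+r$ with $0\leq r\leq7$. Then $R(p,2)\geq p^2-q-r(r+3)/2$. Moreover, $R(9,2)=80$ and $R(5,2)=16$.
\end{theorem}
\begin{proof}
The function $\sum_{i=1}^r(1-x_iy_i)$ of $\pm1$ variables vanishes exactly when $\x=\y$. On this set the bi-affine functions restrict to the polynomials of degree at most two, so the defect is $(r+1)^2-1-r-\binom r2=r(r+3)/2$. Add $q$ copies of $g_8$ in new variables. The sum is separated, and by Lemma \ref{lem:rigid} each copy raises the defect by one. Lemma \ref{lem:lower} gives the bound and the value of $R(9,2)$.

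For $p=5$ take $F=6-\x^\intercal\bl W\y$ on $\{\pm1\}^4\times\{\pm1\}^4$, where
\[
\bl W=\begin{bmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{bmatrix},\qquad\bl W^\intercal\bl W=3\bl I.
\]
The entries of $\bl W\y$ are odd and their squares sum to $12$, so their absolute values sum to $6$. The same holds for $\bl W^\intercal\x$. Hence $F\geq0$ and $Z(F)$ is the graph of a bijection, so $F$ is separated. On $Z(F)$ we have
\[
2x_a=(\bl W\y)_a\pm\prod_{j\neq a}y_j,\qquad x_a(W_{aj}y_j+W_{al}y_l)=1+W_{aj}W_{al}y_jy_l\quad(a,j,l\text{ distinct}).
\]
Thus every monomial in $\y$ of degree at most three is the restriction of a bi-affine function, and $x_ay_a$ supplies the monomial of degree four. The defect is $25-16$, so $R(5,2)\geq16$. The maximum ND rank of a matrix is at most the number of extremal rays of either cone \cite[Lemma 6]{McCormack}, which here is $16$.
\end{proof}

\section{Assembling Facets with Switches}
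\label{sec:switch}
The loss in Theorem \ref{thm:allp} has two sources. Each summand can be rescaled independently, and the number of variables changes in steps of eight. Both are removed by adding further variables to a sum of copies of $g_7$.

A \textbf{letter} is an element of $\Gamma$ or the symbol $*$. For $\bl c\in\Gamma$ let $\lambda_{\bl c}(\y)=1-d(\y,\bl c)$, an affine function on $\{\pm1\}^7$, and let $D_{\bl c}$ be the ball of radius one about $\bl c$. Let $\lambda_*=0$ and let $D_*$ be the complement of $\Gamma$. By Lemma \ref{lem:hamming}, for every letter $c$,
\begin{align}
\label{eq:letter}
g_7(\x,\y)\geq\lambda_c(\y),\quad\text{with equality if and only if }\x=\xi(\y)\text{ and }\y\in D_c.
\end{align}
Every $D_c$ spans the seven variables; for $D_*$ this follows from Lemma \ref{lem:rigid}(a).

Fix integers $N\geq5$ and $E\geq0$, and put $B=N+2$. Take $B$ disjoint copies $(\x^b,\y^b)$ of the variables of $g_7$, called \textbf{blocks}. From now on $\x$ and $\y$ denote their concatenations, and $\xi$ acts blockwise. For a word $w$ of $B$ letters, the set $D_w=\times_bD_{w_b}$ spans $\y$.

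We add $2B+E$ variables $s_i\in\{0,1\}$, called \textbf{switches}, to the mode of $\x$. Fix distinct $\bl c_1,\bl c_2\in\Gamma$ at distance three from $\one$. Their sets of negative coordinates meet in exactly one point. Switch $i$ carries a word $w_i$, consisting of an \textbf{address} in $\Gamma^N$ followed by a \textbf{tail} of two letters. We also set $w_0=(*,\ldots,*,\one,\one)$.

Two addresses have \textbf{pattern} $\bs\theta\in\{-1,1,2\}^N$ if their $b$th letters are at distance $0$, $3$ or $4$ according as $\theta_b$ is $-1$, $1$ or $2$. Choose linearly independent patterns $\bs\theta^{(1)},\ldots,\bs\theta^{(N)}$, each with entries summing to one. To see that this is possible, take a vector with sum one and entries $\pm1$, apart from a single entry $2$ when $N$ is even. It is non-constant with nonzero sum, so the linear span of its permutations is $\mb R^N$. The switches are divided into the following \textbf{clusters}.
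\begin{enumerate}
\item There are $N+1$ \textbf{tie pairs}. For $r\in[N]$, the $r$th has pattern $\bs\theta^{(r)}$ and tails $(\bl c_1,*)$, $(\bl c_2,*)$. The last has pattern $\bs\theta^{(1)}$ and tails $(*,\bl c_1)$, $(*,\bl c_2)$.
\item The \textbf{terminal pair} $s_1,s_2$ has equal addresses and tails $(\bl c_1,*)$, $(\bl c_2,*)$.
\item Each of the $E$ \textbf{spare} switches is a cluster by itself, with tail $(\bl c_1,*)$ or $(*,\bl c_1)$ chosen freely.
\end{enumerate}
We require that
\begin{align}
\label{eq:far}
\text{addresses in different clusters are at distance at least }2N+3\text{ in }\{\pm1\}^{7N}.
\end{align}

\begin{lemma}
\label{lem:address}
Such addresses exist if $E\leq9$. With $\gamma=297/512$, they also exist if
\[
16\gamma^{N-1}\max(4N,\,2N+2+E)<1,
\]
and in this case one letter of the address of each spare may be prescribed.
\end{lemma}
\begin{proof}
Let $\rho_N$ be the probability that a uniform element of $\Gamma^N$ is within distance $2N+2$ of a given one. Choose the clusters one at a time, beginning with the tie pairs. For a tie pair, multiply any two addresses with the required pattern by a common uniform element of $\Gamma^N$. There are at most $2N$ earlier addresses, so \eqref{eq:far} fails with probability at most $4N\rho_N$. Each remaining cluster needs one address and has at most $2N+2+E$ earlier addresses to avoid. For $E\leq9$ it therefore suffices that $(4N+1)\rho_N<1$.

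Summing the coefficients of $(1+7t^3+7t^4+t^7)^N$ up to degree $2N+2$ gives
\[
\begin{array}{c|cccc}
N&5&6&7&8\\\hline
16^N\rho_N&41761&463331&3631713&31321929\\
\lfloor1/\rho_N\rfloor&25&36&73&137
\end{array}
\]
For $N=9$, two addresses within distance $20$ share at least three letters, so $\rho_9\leq\binom9316^{-3}<1/48$. The mean of $2^{-d(\bl c,\one)}$ over $\Gamma$ is $\gamma/4$, and Markov's inequality gives $\rho_N\leq2^{2N+2}(\gamma/4)^N=4\gamma^N$. Since $4(4N+1)\gamma^N<0.71$ for $N\geq10$, the first claim follows.

If one letter is prescribed, Markov's inequality applied to the other $N-1$ letters gives the bound $2^{2N+2}(\gamma/4)^{N-1}=16\gamma^{N-1}$. This also bounds $\rho_N$, which proves the second claim.
\end{proof}

For $\bs\nu\in\mb R^B$ define the bi-affine function
\begin{align}
\label{eq:Fnu}
F_{\bs\nu}=\sum_{b=1}^B\nu_b\Big[g_7(\x^b,\y^b)-\lambda_{w_{0b}}(\y^b)-\sum_is_i\big(\lambda_{w_{ib}}(\y^b)-\lambda_{w_{0b}}(\y^b)\big)\Big].
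\end{align}
Put $\bs\mu=(7,\ldots,7,1,1)$ and
\[
A=\frac{F_{\bs\mu}}{7N+7}+s_1s_2 .
\]
The term $s_1s_2$ is not bi-affine and will be cancelled in the next section. Let $A_0$ be the function of the remaining variables obtained from $A$ by setting the terminal and spare switches to zero.

\begin{lemma}
\label{lem:A}
Write $I=\{i:s_i=1\}$.
\begin{enumerate}
\item[(a)] The function $A$ is nonnegative. Its zeros with $I=\emptyset$, or with $I=\{i\}$, are the points with $\x=\xi(\y)$ and $\y\in D_{w_0}$, or $\y\in D_{w_i}$, respectively. For each tie or terminal pair there is a zero with $I$ equal to that pair.
\item[(b)] No two zeros of $A$ differ in exactly one variable.
\item[(c)] The function $A_0$ is rigid.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $|I|\leq1$ the claims follow from \eqref{eq:letter}. Let $I$ be a tie or terminal pair with pattern $\bs\theta$. The brackets in \eqref{eq:Fnu} can be minimized separately, and every minimizer has $\x^b=\xi(\y^b)$. After this substitution they take three forms.
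\begin{itemize}
\item For $b\leq N$, with address letters $\bl c,\bl c'$, the bracket is $h(\y^b)-2+d(\y^b,\bl c)+d(\y^b,\bl c')$. Its minimum is $-1$ if $\bl c=\bl c'$ and $d(\bl c,\bl c')-2$ otherwise. In both cases this is $\theta_b$.
\item In the tail block with letters $\bl c_1,\bl c_2$, it is $h(\y^b)-1+d(\y^b,\bl c_1)+d(\y^b,\bl c_2)-d(\y^b,\one)$. Coordinate by coordinate, the distance terms are uniquely minimized at the vector $\y^\circ$ that is negative exactly where $\bl c_1$ or $\bl c_2$ is. It has five negative entries, so $h(\y^\circ)=0$. The minimum is $-2$, attained only at $\y^\circ$.
\item In the other tail block it is $h(\y^b)+1-d(\y^b,\one)$, with minimum $-5$.
\end{itemize}
Thus the minimum of $F_{\bs\mu}$ is $7\sum_b\theta_b-7$. This is $0$ for a tie pair and $-7N-7$ for the terminal pair, so the minimum of $A$ is $0$ in both cases.

Finally, let $-L_i(\y)$ be the coefficient of $s_i$ in $F_{\bs\mu}$, and let $d_i$ be the distance from $(\y^1,\ldots,\y^N)$ to the address of switch $i$. The two tail blocks contribute at most $3$ and $6$ to $L_i$, so $L_i\leq7(N-d_i)+9$. If $i,j\in I$ lie in different clusters, \eqref{eq:far} gives
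\[
L_i+L_j\leq14N-7(2N+3)+18<0.
\]
Turning off one of these two switches therefore strictly lowers $A$. By induction on $|I|$, we have $A>0$ whenever $I$ meets two clusters.

(b) Every zero has $\x=\xi(\y)$, and $\xi$ is injective. So two zeros cannot differ in a single block variable. For switches it remains to compare $\emptyset$ with $\{i\}$, and $\{i\}$ with a pair containing $i$. Consider the tail block in which $w_i$ has a letter $\bl c\in\{\bl c_1,\bl c_2\}$. In these three situations $\y^b$ lies in $D_{\one}$, $D_{\bl c}$ and $\{\y^\circ\}$ respectively. The set $D_{\bl c}$ is disjoint from the other two, since $d(\bl c,\one)=3$ and $d(\bl c,\y^\circ)=2$.

(c) Let a bi-affine $G$ vanish on $Z(A_0)$, and fix a block $b$. Either $w_0$ or the word of some tie switch has the letter $*$ in position $b$. Call this word $w$, and set $I$ to be empty or to consist of that switch accordingly. Fix each other block $b'$ at a point $(\xi(\y^{b'}),\y^{b'})$ with $\y^{b'}\in D_{w_{b'}}$. As a function of block $b$, the function $G$ now vanishes on $Z(g_7)$, and so equals $\nu_bg_7$. The bilinear part shows that $\nu_b$ does not depend on the points chosen. This defines $\bs\nu$.

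The same restriction of $F_{\bs\nu}$ is also $\nu_bg_7$. Hence the coefficient of each $x^b_a$ in $G-F_{\bs\nu}$ vanishes on a set spanning $\y$, and is zero. It follows that $G-F_{\bs\nu}=\ell_0(\y)+\sum_is_i\ell_i(\y)$ for affine functions $\ell_i$. By \eqref{eq:letter}, $F_{\bs\nu}$ vanishes at all zeros of $A_0$ with $|I|\leq1$. As the sets $D_{w_i}$ span $\y$, we obtain first $\ell_0=0$ and then $\ell_i=0$. Thus $G=F_{\bs\nu}$.

At a zero belonging to a tie pair, every bracket in \eqref{eq:Fnu} takes its minimum value. Evaluating $G$ at these zeros gives
\[
\sum_{b\leq N}\theta^{(r)}_b\nu_b=2\nu_{N+1}+5\nu_{N+2}\quad(r\in[N]),\qquad
\sum_{b\leq N}\theta^{(1)}_b\nu_b=5\nu_{N+1}+2\nu_{N+2}.
\]
Therefore $\nu_{N+1}=\nu_{N+2}$. Since the patterns are linearly independent and each has sum one, $\nu_b=7\nu_{N+1}$ for $b\leq N$. So $\bs\nu$ is a multiple of $\bs\mu$.
\end{proof}

\section{The Maximum ND Rank of a Matrix}
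\label{sec:matrix}
The function $A$ has $10B+E$ variables in mode one and $7B$ in mode two. To balance the modes, take a second such function $A'$ in new variables, with parameters $N',B',E'$, block variables $\x',\y'$ and switches $t_j$. Place $\x'$ and the $t_j$ in mode two, and $\y'$ in mode one. The two functions are joined by the pentagonal inequality \cite{DezaLaurent}. With $q=s_1-s_2+t_1-t_2$, it takes the form
\[
\Pi=\tfrac12q(q-1)=s_2+t_2+(s_1-s_2)(t_1-t_2)-s_1s_2-t_1t_2\geq0.
\]
The sum $\Phi=A+A'+\Pi$ is bi-affine and nonnegative, and its two modes have
\begin{align}
\label{eq:sizes}
10B+7B'+E\qquad\text{and}\qquad7B+10B'+E'
\end{align}
variables. A zero of $\Phi$ is a zero of both $A$ and $A'$, so $\Phi$ is separated by Lemma \ref{lem:A}(b). All variables other than the spare switches are called \textbf{core} variables.

\begin{lemma}
\label{lem:core}
With all spare switches set to zero, $\Phi$ is a rigid function of the core variables.
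\end{lemma}
\begin{proof}
Let $\z$ consist of $\x$ and the tie switches of $A$. Let $Z_{\sigma}$ be the set of $(\z,\y)$ at which $A$ vanishes when $(s_1,s_2)=\sigma$ and the spares are zero. Define $\z'$ and $Z'_\tau$ in the same way for $A'$. All these sets are non-empty. By Lemma \ref{lem:A}, the sets $Z_{00}$, $Z_{10}$ and $Z_{01}$ each span $\y$, and by Lemma \ref{lem:rigid}(a), $Z_{00}$ spans $\z$. The same holds for $A'$. Whenever the terminal values $(\sigma,\tau)$ give $q\in\{0,1\}$, the function $\Phi$ vanishes on $Z_\sigma\times Z'_\tau$.

Let a bi-affine $G$ vanish at these zeros. By Lemma \ref{lem:rigid}(b), $G$ equals $aA_0+a'A'_0$ at $(\sigma,\tau)=(00,00)$, for some $a$ and $a'$. Hence
\[
H:=G-aA-a'A'=\sum_{i=1}^2\big(s_i\ell_i(\y,\z')+t_i\ell'_i(\y',\z)\big)+\sum_{i,j=1}^2c_{ij}s_it_j-as_1s_2-a't_1t_2,
\]
where the $\ell_i$ and $\ell_i'$ are affine. The function $H$ vanishes at the same zeros.

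The values $(10,00)$ and $(00,10)$ give $\ell_1=\ell_1'=0$. The value $(11,00)$ gives $\ell_2=a$ on $Z_{11}\times Z'_{00}$, so $\ell_2$ does not involve $\z'$. The value $(01,10)$ gives $\ell_2=-c_{21}$ on $Z_{01}$, so $\ell_2$ is constant. Thus $\ell_2=a=-c_{21}$, and symmetrically $\ell'_2=a'=-c_{12}$. The values $(11,10)$ and $(10,11)$ now give $a=c_{11}=a'$, and $(11,11)$ gives $c_{22}=a$. Therefore $H=a\Pi$ and $G=a\Phi$.
\end{proof}

\begin{theorem}
\label{thm:matrix}
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\mc P_1=\mc P_2=\mc K_p$ with $p\geq120$;
\item[(ii)] $\mc P_1$ and $\mc P_2$ are in-trees, both of root degree at least $22\log_2\max(p_1,p_2)+160$.
\end{enumerate}
Then there is a separated rigid function on $X(\mc P_1)\times X(\mc P_2)$, and the maximum ND rank is $p_1p_2-1$.
\end{theorem}
\begin{proof}
We first choose parameters so that the numbers in \eqref{eq:sizes} are $p_1-1$ and $p_2-1$. In case (i) write $p-1=17B+r$ with $B\geq7$ and $0\leq r\leq16$. If $r\leq9$ take $B'=B$ and $E=E'=r$. Otherwise take $B'=B+1$, $E=r-7$ and $E'=r-10$. The first part of Lemma \ref{lem:address} applies.

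In case (ii) let $p=\max(p_1,p_2)$ and let $m$ be the smaller root degree. Take $B=B'=\lfloor m/17\rfloor$, $E=p_1-1-17B$ and $E'=p_2-1-17B$. Then $N\geq5$ and $N-1\geq(m-67)/17$. Since $\log_2(1/\gamma)>0.78$,
\[
(N-1)\log_2(1/\gamma)\geq\tfrac{0.78}{17}(22\log_2p+93)\geq\log_2p+4 .
\]
So $16\gamma^{N-1}p\leq1$. As $4N$, $2N+2+E$ and $2N+2+E'$ are less than $p$, the second part of Lemma \ref{lem:address} applies to both $A$ and $A'$.

In each mode, assign the core variables to elements covered by $\hat1$, and the spares to all remaining elements other than $\hat1$. A spare is comparable with at most one core element, whose variable we call its \textbf{guard}. In case (i) there are no guards. A variable is \textbf{at rest} when it takes the value that corresponds to $0$ in the coordinates of $X(\mc P_j)$. For switches this value is $0$. For the $\pm1$ variables we are free to choose it. We take $+1$ for the entries of $\x$ and $\x'$. For the entries of $\y$ and $\y'$ we take their values at one fixed point of $Z_{11}$ and of $Z'_{11}$ respectively. A point belongs to $X(\mc P_1)\times X(\mc P_2)$ whenever each mode has at most one spare turned on, and the guard of that spare, if it has one, is at rest.

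For a spare $s_i$ let $Y_i=D_{w_i}$, unless its guard is some $x^b_a$, in which case let
\[
Y_i=\{\y\in D_{w_i}:\xi(\y^b)_a=+1\}.
\]
We choose the words so that $Y_i$ spans $\y$ in the latter case too. If $b\leq N$, prescribe $w_{ib}=\bs\chi_a$, which makes $Y_i=D_{w_i}$. If $b>N$, choose the tail with $w_{ib}=*$ and apply Lemma \ref{lem:rigid}(a) to $g_7$. In the same way we obtain spanning sets $Y'_j$ for the spares $t_j$.

The restriction of $\Phi$ to $X(\mc P_1)\times X(\mc P_2)$ is nonnegative and separated. Let a bi-affine $G$ vanish at its zeros. By Lemma \ref{lem:core}, after subtracting a multiple of $\Phi$,
\[
G=\sum_is_i\ell_i+\sum_jt_j\ell'_j+\sum_{i,j}c_{ij}s_it_j,
\]
where $i,j$ run over the spares, and $\ell_i,\ell'_j$ are affine functions of the core variables of the opposite mode.

Fix a spare $s_i$. Consider the zeros of $\Phi$ in which $s_i$ is the only switch of $A$ that is on, $\y\in Y_i$, $\x=\xi(\y)$, the spares of $A'$ are off, and $(\z',\y')\in Z'_\tau$ for $\tau=(t_1,t_2)\in\{00,10,11\}$. If the guard of $s_i$ belongs to $A$, it is at rest at all these points. If it is an entry of $\y'$, keep only the points where it is at rest. The points kept from $Z'_{00}$ span $\z'$, by Lemma \ref{lem:rigid}(a). Some point of $Z'_{10}$ is kept because this set spans $\y'$, and some point of $Z'_{11}$ is kept by the choice of resting values. We thus have zeros in $X(\mc P_1)\times X(\mc P_2)$ that span $(\y,\z',t_1,t_2)$ and at which $G=\ell_i$. Hence $\ell_i=0$, and symmetrically $\ell'_j=0$.

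Finally, turn on two spares $s_i,t_j$ and no other switches. Every $\y\in Y_i$ and $\y'\in Y'_j$ give a zero of $\Phi$. Since $Y_i$ spans $\y$, we can choose $\y$ so that the guard of $t_j$ is at rest if it is an entry of $\y$. Choose $\y'$ likewise for the guard of $s_i$. The resulting zero lies in $X(\mc P_1)\times X(\mc P_2)$, so $c_{ij}=0$. This proves rigidity, and Lemma \ref{lem:lower} gives the maximum ND rank.
\end{proof}

The root degree in (ii) must grow at least logarithmically. Indeed, the order cone of $\mc P_2=\mc K_{m+1}$ has $2^m$ extremal rays, so the maximum ND rank is at most $2^m$ \cite[Lemma 6]{McCormack}. The conclusion therefore fails when $1\leq m\leq\log_2p_1$.

\section{The Maximum ND Rank of a Tensor}
\label{sec:tensor}
\subsection{Adding a Mode}
For $v\geq2$, let $\mc S_{m,v}$ be the in-tree made of $m$ disjoint chains, each with $v-1$ elements, below a common maximum. Thus $\mc K_p=\mc S_{p-1,2}$. An antichain selects at most one element from each chain, so $X(\mc S_{m,v})$ can be identified with $\mb Z_v^m$. The affine functions are then those of the form $\sum_i\phi_i(x_i)$. Sums modulo $v$ across modes also appear in the lower bound of \cite[App B]{DW}. The next lemma shows that they preserve both separation and rigidity.

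\begin{lemma}
\label{lem:mode}
If there is a separated rigid function for $\mc S_{m,v},\mc P_2,\ldots,\mc P_k$, and $2\leq m'\leq m$, then there is one for $\mc S_{m,v},\mc P_2,\ldots,\mc P_k,\mc S_{m',v}$.
\end{lemma}
\begin{proof}
Write the given function as $F(\bl u,\bs\omega)$, where $\bl u\in\mb Z_v^m$ and $\bs\omega$ collects the other modes. Fix a surjection $\pi:[m]\to[m']$. For $\x\in\mb Z_v^m$ and $\z\in\mb Z_v^{m'}$ put
\[
\tilde F(\x,\bs\omega,\z)=F(\bl u,\bs\omega),\qquad u_i=x_i+z_{\pi(i)}.
\]
Any function of the pair $(x_i,z_l)$ is bi-affine, so $\tilde F$ is multi-affine. Changing $\x$ alone or $\z$ alone changes $\bl u$. Hence $\tilde F$ is separated.

Let $\zeta$ be a primitive $v$th root of unity. Over $\mb C$, a multi-affine $G$ is a sum of terms
\[
\zeta^{\alpha x_i+\beta z_l}\psi(\bs\omega)=\zeta^{\bs\eta\cdot\z}\,\zeta^{\alpha u_i}\psi(\bs\omega),\qquad\bs\eta=\beta\bl e_l-\alpha\bl e_{\pi(i)}\in\mb Z_v^{m'},
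\]
with $\psi$ multi-affine. Grouping these gives $G=\sum_{\bs\eta}\zeta^{\bs\eta\cdot\z}G_{\bs\eta}(\bl u,\bs\omega)$ with each $G_{\bs\eta}$ multi-affine. Suppose that $G$ vanishes on $Z(\tilde F)$. Since $\z$ may be varied freely with $\bl u$ fixed, every $G_{\bs\eta}$ vanishes on $Z(F)$ and is a multiple of $F$.

If $\bs\eta$ has two nonzero entries, all terms of $G_{\bs\eta}$ have $\alpha\neq0$. Then $G_{\bs\eta}$ has mean zero, whereas $F$ has positive mean. If the only nonzero entry of $\bs\eta$ is in position $l_0$, then $G_{\bs\eta}$ involves only those $u_i$ with $\pi(i)=l_0$. As $m'\geq2$ it omits some $u_i$, whereas $F$, being separated, depends on all of them. In both cases $G_{\bs\eta}=0$, so $G$ is a multiple of $\tilde F$.
\end{proof}

\begin{theorem}
\label{thm:tensor}
Let $k\geq2$.
\begin{enumerate}
\item[(i)] If $p=9$ or $p\geq120$, then $R(p,k)=p^k-1$.
\item[(ii)] Let $\mc P_j=\mc S_{m_j,v}$ with $m_1\geq\cdots\geq m_k\geq2$, so that $p_j=m_j(v-1)+1$. If $m_2\geq22\log_2p_1+160$, then the maximum ND rank is $\prod_jp_j-1$.
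\end{enumerate}
\end{theorem}
\begin{proof}
Start from $g_8$ or from the function in Theorem \ref{thm:matrix}. Apply Lemma \ref{lem:mode} a total of $k-2$ times, and then apply Lemma \ref{lem:lower}.
\end{proof}

\subsection{Small Colliders and Many Modes}
The remaining values of $p$ are reached when the order is large. The construction substitutes parities into the cycle inequality of \cite{BM}, and relies on the following combinatorial fact. Let $\mc Q=\mb F_2^n/\{\bl 0,\one\}$. A unit ball in $\mc Q$ is a translate of $\{\bl 0,\bl e_1,\ldots,\bl e_n\}$. For a four-element set $T\subseteq[n]$, the parity $\bl w(T)=\sum_{i\in T}w_i$ is well defined for $\bl w\in\mc Q$.

\begin{lemma}
\label{lem:ball}
Let $n\geq41$ and let $\mc W\subseteq\mc Q$ have at least four elements. Suppose that for any two disjoint four-element sets $T,T'$, the pair $(\bl w(T),\bl w(T'))$ takes at most three values on $\mc W$. Then $\mc W$ lies in a unit ball.
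\end{lemma}
\begin{proof}
Two distinct unit balls share at most two points. It is therefore enough to show that any four elements of $\mc W$ lie in a unit ball. Write them as the rows of a $4\times n$ binary matrix. Complementing a row changes a representative, and complementing a column is a translation. Neither operation affects the hypothesis or the conclusion. Up to complementation there are eight possible columns, so some type occurs six times. We may thus assume that six columns are zero and that every column has at most two ones.

A vector of weight two splits the rows into two pairs. There cannot be two disjoint sets, each of one or two nonzero columns, whose sums give different splits. Otherwise, padding them with zero columns would give sets $T,T'$ on which all four pairs of parities occur.

Suppose that a column gives the split $12|34$. A column that distinguishes rows $1$ and $2$ must then have weight one, and so must a column that distinguishes rows $3$ and $4$. Their sum gives a different split, which is impossible. Hence all columns have weight at most one. As the rows are distinct, at least three of them are nonzero. If some row contained two ones, we could pair those two columns with columns supported in two different other rows, again obtaining different splits. So every row has weight at most one.
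\end{proof}

\begin{theorem}
\label{thm:largek}
Let $p\geq3$ and $n=\max(41,4p-4)$. If $k\geq\binom n4^2$, then $R(p,k)=p^k-1$. Consequently, $R(p,k)=p^k-1$ for all but finitely many pairs with $p\geq3$ and $k\geq2$.
\end{theorem}
\begin{proof}
For each mode $j$ choose pairwise disjoint four-element sets $T_{j1},\ldots,T_{j,p-1}\subseteq[n]$. Do this so that every pair of disjoint four-element sets occurs as $(T_{j1},T_{j2})$ for some $j$. Regard the variables $x_{jl}$ as elements of $\mb F_2$, and define
\[
\bl u(\x)=\bl e_1+\sum_{j,l}x_{jl}\sum_{i\in T_{jl}}\bl e_i\in\mb F_2^n,\qquad F(\x)=n-2-\sum_{i=1}^n(-1)^{u_i(\x)}.
\]
Each $u_i$ involves at most one variable from each mode, so $F$ is multi-affine. The image of $\bl u$ is the set of all vectors of odd weight. Hence $F\geq0$, with equality exactly when $\bl u\in\{\bl e_1,\ldots,\bl e_n\}$. Changing one variable changes four entries of $\bl u$, so $F$ is separated.

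The multi-affine functions have the basis $(-1)^{\bl a\cdot\x}$, where $\bl a$ ranges over the set $\mc A$ of binary vectors with at most one $1$ in each mode. Define the injective linear map $\phi$ on $\mc Q$ by $\phi(\bl w)_{jl}=\bl w(T_{jl})$. The set $Z(F)$ is invariant under translation by $\phi(\mc Q)^\perp$. So if a multi-affine function vanishes on $Z(F)$, then so does its component in each coset $\bl a+\phi(\mc Q)$. Such a component has the form
\[
G=(-1)^{\bl a\cdot\x}\sum_{\bl w\in\mc W}c_{\bl w}(-1)^{\bl w\cdot\bl u},\qquad\mc W=\{\bl w\in\mc Q:\bl a+\phi(\bl w)\in\mc A\},
\]
where a representative of each $\bl w$ has been fixed. It vanishes on $Z(F)$ if and only if the $c_{\bl w}$ give a linear relation among the sign vectors $((-1)^{w_i})_{i\in[n]}$.

Suppose that $G\neq0$. Up to three pairwise non-proportional sign vectors are always linearly independent, so $|\mc W|\geq4$. No element of $\mc A$ has ones in both positions $j1$ and $j2$, so Lemma \ref{lem:ball} applies. After changing $\bl a$ within its coset we may assume that $\mc W\subseteq\{\bl 0,\bl e_1,\ldots,\bl e_n\}$. Up to scale, the only relation among the corresponding $n+1$ real sign vectors is $(n-2)\one=\sum_i(\one-2\bl e_i)$, and it involves all of them. Therefore $G$ is a multiple of $(-1)^{\bl a\cdot\x}F$, and $\mc A$ contains $\bl a$ and every $\bl a+\phi(\bl e_i)$.

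If $a_{jl}=1$, choose $l'\neq l$ and $i\in T_{jl'}$. Then $\bl a+\phi(\bl e_i)$ has two ones in mode $j$, a contradiction. Hence $\bl a=\bl 0$ and $F$ is rigid. Lemma \ref{lem:lower} gives the first statement, and the second follows from Theorem \ref{thm:tensor}(i).
\end{proof}

\section{Applications to Typical Ranks and Shared Randomness}
\label{sec:app}
An ND rank is typical if the set of tensors with that ND rank has non-empty interior. By \cite[Thm 9]{McCormack}, every integer between the smallest typical real rank and the maximum ND rank is typical. For matrices no smaller value is typical, because the ND rank is at least the ordinary rank. This gives a complete list.

\begin{corollary}
Under either hypothesis of Theorem \ref{thm:matrix}, an integer $r$ is a typical ND rank if and only if $\min(p_1,p_2)\leq r\leq p_1p_2-1$.
\end{corollary}

For colliders the range established in \cite[Cor 2]{McCormack} was $p\leq r\leq2(p-1)$.

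In a Bell scenario each of $k$ parties receives one of $m$ settings and returns one of $v$ outcomes. A point of the convex hull of $X(\mc S_{m,v})$ specifies an outcome distribution for each setting of one party. A local correlation is a mixture of products of such response rules, and so is a normalized element of $\mc N_{<\infty}$ for $k$ copies of $\mc S_{m,v}$. Its ND rank is the least number of values taken by a shared random variable that produces it. The classical Carath\'eodory number of \cite{DW} is the maximum of this number over all local correlations. Theorems \ref{thm:tensor} and \ref{thm:largek} therefore have the following consequence.

\begin{corollary}
For $k\geq2$ parties, $m\geq2$ settings and $v\geq2$ outcomes, the classical Carath\'eodory number equals $(m(v-1)+1)^k-1$ whenever $m\geq22\log_2(m(v-1)+1)+160$. For $v=2$ the same value holds if $m=8$, if $m\geq119$, or if $k$ is sufficiently large.
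\end{corollary}

\section{Conclusion and Future Directions}
For almost all pairs $(p,k)$, the Fenchel--Bunt bound on the ND rank over colliders is attained. The finitely many exceptions have not been classified. For matrices, our results leave $R(p,2)$ undetermined when $p\in\{4,6,7,8\}$ or $10\leq p\leq119$, although Theorem \ref{thm:allp} places it within $48$ of $p^2-1$. In every case settled so far, $R(p,2)=\min(2^{p-1},p^2-1)$, and it would be interesting to know whether this holds for all $p\geq3$. The constants in Theorems \ref{thm:matrix} and \ref{thm:largek} have not been optimized. The problem for arbitrary posets also remains open. In-trees of small root degree, and Hasse diagrams containing cycles, are natural next cases.

\begin{thebibliography}{99}
\bibitem{AIIS} D. Avis, H. Imai, T. Ito, and Y. Sasaki. Two-party Bell inequalities derived from combinatorics via triangular elimination. \emph{J. Phys. A}, 38:10971--10987, 2005.
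\bibitem{BM} F. Barahona and A. R. Mahjoub. On the cut polytope. \emph{Math. Programming}, 36:157--173, 1986.
\bibitem{Bunt} L. N. H. Bunt. \emph{Bijdrage tot de theorie der convexe puntverzamelingen}. PhD thesis, University of Groningen, 1934.
\bibitem{CWC} Z. Chen, S. Wu, and Z.-B. Chen. Hybrid correlation generation with finite shared randomness. arXiv:2611.31941, 2026.
\bibitem{DezaLaurent} M. Deza and M. Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{DW} J. M. Donohue and E. Wolfe. Identifying nonconvexity in the sets of limited-dimension quantum correlations. \emph{Phys. Rev. A}, 92:062120, 2015.
\bibitem{Fenchel} W. Fenchel. \"Uber Kr\"ummung und Windung geschlossener Raumkurven. \emph{Math. Ann.}, 101:238--252, 1929.
\bibitem{Generation} Generation of Bell facets and exact quantum bounds. Preprint, arXiv:2612.25647, 2026.
\bibitem{Gilbert} E. N. Gilbert. A comparison of signalling alphabets. \emph{Bell System Tech. J.}, 31:504--522, 1952.
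\bibitem{Goyeneche} D. Goyeneche, W. Bruzda, O. Turek, D. Alsina, and K. \.Zyczkowski. Local hidden variable values without optimization procedures. \emph{Quantum}, 7:911, 2023.
\bibitem{McCormack} A. McCormack. The nondecreasing rank. arXiv:2509.00265, 2025.
\bibitem{Michalski} P. Michalski, A. Konderak, W. Bruzda, and R. Augusiak. Device-independent certification of Majorana fermions and a new self-testing equivalence. arXiv:2511.17764, 2025.
\bibitem{Montufar} G. Mont\'ufar. Mixture decompositions of exponential families using a decomposition of their sample spaces. \emph{Kybernetika}, 49(1), 2013.
\bibitem{Padberg} M. W. Padberg. On the facial structure of set packing polyhedra. \emph{Math. Programming}, 5:199--215, 1973.
\end{thebibliography}

\end{document}
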